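# Universal In-Context Emulation of Attention Requires Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

We prove that no fixed Transformer emulates every attention head to arbitrary precision at near-linear cost. The obstruction is the head dimension. For each $r$, we give one frozen two-layer softmax attention block that, looped and prompted, emulates every attention network. On inputs of length $n$, it uses $O(n)$ tokens when the target's heads have rank at most $r$, and $O(n^2)$ tokens otherwise. Conversely, any Transformer with head dimension $r$ that emulates one head of rank $r+1$ needs $\Omega(n^{4/3}/\log n)$ activations. This bound is unconditional. It allows any depth, masks, prompts, padding, chain of thought, and ReLU feed-forward layers of any size. With $O(n)$ tokens and fixed width, it forces $n^{2/5-o(1)}$ layers. In both results, the architecture stays fixed while the error tends to zero. The proof uses the Ax–Schanuel theorem to show that an emulator must reproduce many of the target's attention scores, up to a small shared space of corrections.

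**Keywords:** In-Context Emulation, Universal Transformer, Prompt Programming, Head Dimension, Lower Bounds

## 1 Introduction

We show that universal emulation by a frozen Transformer has an unavoidable polynomial cost. Universal Turing machines and universal circuits simulate their peers with logarithmic overhead (Hennie and Stearns, 1966; Valiant, 1976). Viewing prompts as programs raises the same questions for attention. Can a frozen model run a network larger than itself? Which resources can a prompt supply? Can more layers or more tokens make up for the others?

Hu et al. (2025) show that a fixed two-layer attention module emulates any head of a given shape whose weights appear in the prompt. Liu et al. (2026) construct fixed Transformers that simulate deep targets through the input embedding. Both emulators contain heads as large as those of the target. Neither result says what happens when the target outgrows them.

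Existing lower bounds do not settle this question. Rank separations such as that of Amsel et al. (2024) concern one layer. The multi-layer bounds of Chen et al. (2024) need a causal mask and small depth. Counting operations also fails, because a small head already evaluates $n^2$ scores in every layer.

**Contributions.**

- **Linear Cost up to the Head Dimension.** One frozen block of width $4r+11$ emulates all attention networks. If the target's heads have rank at most $r$, the overhead is independent of $n$, whatever the target's width and number of heads (Theorem 3.1).
- **A Superlinear Lower Bound at Every Depth.** Emulating any head of rank above $r$ with heads of dimension $r$ takes $\Omega(n^{4/3}/(r^{2/3}\log n))$ activations (Theorem 4.1). To our knowledge, this is the first unconditional polynomial separation between head dimensions that holds at unrestricted depth.
- **No Efficient Universal Transformer.** Every fixed Transformer, however it is looped or prompted, pays a factor $n^{1/3-o(1)}$ on some single head or cannot emulate it at all (Corollary 4.1.2).

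**Organization.** Section 2 defines the model. Sections 3 and 4 state the upper and lower bounds. Section 5 outlines the main proof, and Section 6 discusses its scope. Appendix A covers related work, and Appendix B contains all proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$. The input $X\in\mathbb R^{d\times n}$ has columns $x_1,\dots,x_n$. Softmax acts on columns, and $\|\cdot\|_\infty$ is the largest absolute entry. Logarithms in size bounds have base $2$.

## 2 Preliminaries: Attention, Hosts and Emulation

**Targets.** We call the emulated network the *target* and the emulator the *host*.

**Definition 2.1 (Attention Head).** An attention head is a map
$$\mathrm{Attn}(X)=W_VX\,\mathrm{Softmax}\big((W_KX)^\top W_QX\big).$$
Its *rank* is the rank of $A:=W_K^\top W_Q$. An attention network is a composition of layers, each a sum of heads with or without a residual connection.

**Hosts.** The lower bound holds in a model that is more general than a Transformer.

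**Definition 2.2 (Host).** A *host of head dimension $r\ge1$* is a finite sequence of scalar *activations*. They depend on $X$ and on a parameter vector $\theta$ of any length. The first $dn$ activations are the entries of $X$. Each later activation has one of two forms.

- *Algebraic:* any semialgebraic function of $\theta$ and of all earlier activations.
- *Exponential:* a finite sum $\sum_t\exp(\langle q,k_t\rangle+b_t)\,v_t$. Here $q$ and each $k_t$ are $r$-tuples of earlier activations, each $v_t$ is an earlier activation, and each $b_t$ is an entry of $\theta$.

Designated activations form the output $F_\theta(X)$. We call the tuples $q,k_t$ *vectors* and the pairs $(q,k_t)$ *scored pairs*. The *size* $M$ is the number of activations plus the number of distinct vectors. We write $T$ for the number of distinct scored pairs, so $T\le M^2$.

**Remark 2.1 (Transformers Are Hosts).** One output coordinate of a softmax head is a ratio of two exponential activations. A mask selects the terms of the sums. A sigmoid, tanh, SiLU or tanh-form GELU neuron adds $O(1)$ to the size. Linear maps, normalization, ReLU networks, hard attention and greedy decoding are semialgebraic, so only their outputs count. Weights, prompts and positional encodings all belong to $\theta$.

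**Emulation.** We ask for arbitrary precision from one architecture.

**Definition 2.3 (Emulation).** A host *emulates* a map $f$ on a set $\Omega$ if
$$\inf_\theta\ \sup_{X\in\Omega}\|F_\theta(X)-f(X)\|_\infty=0.$$

**Remark 2.2 (Role of Precision).** The host may depend on $n$ and on the target, and $\theta$ may diverge as the error shrinks. The definition therefore covers exact emulation and sharp-softmax limits. It is stricter than the notion of Hu et al. (2025), whose architectures grow with the precision. A superlinear lower bound on a bounded domain needs high precision: for fixed $d$ and fixed error, a Taylor expansion of $\exp$ gives size $O(n)$ (cf. Alman and Song, 2023).

## 3 Prompt-Programmable Emulation at Linear Cost

We first show that a single frozen block meets Definition 2.3 for every target. The block has one designated *data row*. A *prompt* on $m$ tokens selects $dn$ positions of that row for the entries of $X$. It fills all other positions of the token matrix with numbers independent of $X$. The output is read at fixed positions.

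**Theorem 3.1 (A Universal Attention Block).** For every $r\ge1$, there is a block $\mathcal U_r$ of two residual softmax attention layers with the following properties. It has width $4r+11$ and weights in $\{-1,0,1,2\}$. It uses no mask and no feed-forward layer.

Let $f$ be an attention network of width $d$, with $L_0$ layers and $H$ heads per layer. By the choice of prompt alone, $O(L_0)$ iterations of $\mathcal U_r$ emulate $f$ on any compact subset of $\mathbb R^{d\times n}$. The number of tokens is

- $O(L_0Hd^2n)$ if every head of $f$ has rank at most $r$, and
- $O(L_0H(d^2n+dn^2))$ in general.

*Proof.* The construction is in Appendix B.1. ∎

For a fixed target, a prompt thus supplies missing width and missing heads at a constant-factor cost. The next section shows that a missing head dimension costs more.

## 4 The Cost of a Missing Head Dimension

### 4.1 A Lower Bound at Every Depth

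**Theorem 4.1 (Superlinear Cost of Emulation).** There is an absolute constant $c>0$ with the following property. Let $n\ge2$, and let $\mathrm{Attn}$ be any head of rank greater than $r$ with $W_V\neq0$. If a host of head dimension $r$ emulates $\mathrm{Attn}$ on a nonempty open subset of $\mathbb R^{d\times n}$, then
$$M^2\sqrt T\ \ge\ \frac{c\,n^4}{r^2\log^3n}.$$
In particular, $M=\Omega\big(n^{4/3}/(r^{2/3}\log n)\big)$.

*Proof.* Section 5 gives an outline, and Appendix B.2 gives the full argument. ∎

The rank condition is sharp, since a head of rank at most $r$ is itself a host of size $O(dn)$ when its output dimension is $O(d)$. The theorem makes no genericity assumption on the target. It also lets all host weights depend on the target. Hence it covers both the task-specific and the prompt-programmable modes of Hu et al. (2025).

### 4.2 Consequences for Frozen Transformers

Consider a Transformer with $L$ layers, built from the components in Remark 2.1, whose initial tokens contain the entries of $X$. Let $m$ count all data, prompt, padding and generated tokens. Let $D$ bound the embedding dimension, the total dimension of the heads in a layer, and the number of non-semialgebraic neurons per token in a layer.

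**Corollary 4.1.1 (Tokens, Depth and Width).** If such a Transformer has head dimension $r$ and emulates a head as in Theorem 4.1, then
$$m^3(LD)^{5/2}=\Omega\Big(\frac{n^4}{r^2\log^3n}\Big).$$
For fixed $r$ and $m=O(n)$, this gives $LD\ge n^{2/5-o(1)}$.

**Corollary 4.1.2 (No Efficient Universal Transformer).** For every fixed Transformer block, there is a single head whose emulation on an open set needs
$$\text{tokens}\times\text{iterations}=\Omega(n^{4/3}/\log n).$$
For $\mathcal U_r$, consider any fixed head with $W_V\ne0$ on a nonempty bounded open set. The product can be made $O(n)$ if the rank is at most $r$. It is $\Omega(n^{4/3}/\log n)$ otherwise.

*Proof.* Both corollaries are derived in Appendix B.3. ∎

## 5 Proof Sketch for Theorem 4.1

A deep host need not compute the target's scores $x_i^\top Ax_j$ directly. It can multiply attention outputs, cancel large terms, and pass to limits. We show that these operations help only in a limited way.

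**Step 1: Replace the Limit by One Evaluation.** We take $\theta$ in a field of formal asymptotic series. The error at one generic input then becomes infinitesimal.

**Step 2: Isolate Each Target Exponential.** The Ax–Schanuel theorem supplies a derivation that varies one target exponential and keeps the input fixed. Backpropagation expresses that exponential as a linear combination of the host's exponentials. All coefficients lie in one field with $O(M)$ generators, regardless of depth.

**Step 3: Control Cancellation.** Over such a field, exponentials cancel only if some of their scores agree modulo a subspace of dimension $O(M)$.

**Step 4: Match Scores.** We repeatedly merge scores that agree. When merging slows down, most target scores are congruent to host scores modulo a small subspace.

**Step 5: Compare Ranks.** Freezing one host vector removes $r$ input directions. Suppressing one row of target scores takes at least $r+1$. Comparing Hessians shows that the subspace from Step 4 must be large.

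**Step 6: Count.** The two bounds on this subspace give the theorem.

## 6 Discussion and Conclusion

A frozen attention block can be universal, and it runs every fixed target within its head dimension at linear cost. One more dimension forces polynomial overhead.

**Implications.** For arbitrary-precision emulation, Transformers have no analogue of the Hennie–Stearns or Valiant simulations. Head dimension gives a strict hierarchy among networks of near-linear size, even with unrestricted depth.

**Limitations.** Theorem 4.1 gives a positive error floor for each small host, but it does not estimate that floor. By Remark 2.2, the floor cannot be a constant independent of $n$. A gap also remains between the exponents $4/3$ and $2$. We expect $2$ to be the truth, but we do not prove it.

---

# Appendix

## A Related Work

### A.1 Core Related Work

**Universal Emulators.** Giannou et al. (2023) program looped Transformers through their input. Petrov et al. (2024) and Nakada et al. (2025) prove approximation results for prompted models. Hu et al. (2025), Dutta et al. (2025) and Liu et al. (2026) emulate attention itself. Liu et al. also prove a width lower bound for emulators that reproduce the target's attention matrices. We assume nothing about how the host works.

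**Lower Bounds.** Sanford et al. (2023) and Amsel et al. (2024) prove dimension and rank separations for one attention layer. Amsel et al. conjecture a multi-layer separation at fixed error, which our theorem does not address. Chen et al. (2024) treat shallow decoders with bounded precision. Dooley et al. (2026) limit real-valued Transformers through VC dimension. Saha et al. (2026) bound the number of operations needed to evaluate a Transformer. Their models charge for each score, whereas an exponential activation has unit cost however many keys it reads.

### A.2 Sources of the Techniques

Theorem 3.1 combines familiar devices: attention as addressing (e.g., Giannou et al., 2023) and multiplication through small arguments (Lin et al., 2017).

In the lower bound, Lemma B.2 is a standard consequence of Ax (1971), close to the structure theorem of Risch (1979). Lemma B.3 is a variant of the valuation inequality used by Wilkie (1996). Step 2 uses reverse-mode differentiation as in Baur and Strassen (1983). Saha et al. (2026) also expose single attention terms by differentiating with respect to score offsets. Their offsets are actual inputs, while ours come from transcendence. The selection of vectors in Step 5 resembles cell sampling (Panigrahy et al., 2010).

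## B Proofs of Main Text

We begin with four cited facts and three lemmas. A *derivation* is an additive map that obeys the product rule. In characteristic zero, derivations extend to larger fields, and their values on algebraically independent elements can be chosen freely. We write $\mathbb R_{\exp}$ for the ordered real field with exponentiation.

**Fact B.1 (Ax, 1971, Theorem 3).** Consider a field of characteristic zero with derivations $\partial_\mu$ whose common kernel is $C$. Suppose $z_j\ne0$ and $\partial_\mu z_j=z_j\partial_\mu a_j$ for all $\mu$ and $j\in[s]$. If $a_1,\dots,a_s$ are $\mathbb Q$-linearly independent modulo $C$, then
$$\operatorname{trdeg}_C C(a_1,\dots,a_s,z_1,\dots,z_s)\ge s+\operatorname{rank}(\partial_\mu a_j).$$

**Fact B.2 (Wilkie, 1996; van den Dries, 1998).** The structure $\mathbb R_{\exp}$ is o-minimal. In particular, definable sets have nowhere dense boundary. A definable function is $C^1$ outside a closed nowhere dense set definable with the same parameters.

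**Fact B.3 (Meshulam, 1985).** Consider a linear space of matrices, all of rank at most $\rho$. The lexicographically first nonzero positions of its nonzero members can be covered by $\rho$ lines. A *line* is a row or a column.

**Transseries.** Let $\mathbb G$ be the ordered field of grid-based transseries. Its elements are formal sums $f=\sum_{\mathfrak m\in\mathfrak M}f_{\mathfrak m}\mathfrak m$ with real coefficients, over an ordered group $\mathfrak M$ of monomials. The support of $f$ lies in a set $\{\mathfrak n\,\mathfrak m_1^{k_1}\cdots\mathfrak m_s^{k_s}:k\in\mathbb N^s\}$ with all $\mathfrak m_i<1$.

Write $f=f^\uparrow+f^\circ+f^\downarrow$ for the parts supported above $1$, at $1$, and below $1$. We call $f$ *purely infinite* if $f=f^\uparrow$ and *infinitesimal* if $f=f^\downarrow$. For $f\neq0$, the term with the largest monomial is $\operatorname{lt}(f)$. On bounded elements, $f\mapsto f^\circ$ is a ring homomorphism.

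The group $\mathfrak M$ is an increasing union of groups $\mathfrak M_h$. Let $\ell_0$ be a positive infinite variable, and let $\ell_{j+1}=\ln\ell_j$. Then $\mathfrak M_0$ consists of the finite products $\prod_j\ell_j^{a_j}$ with real $a_j$. The group $\mathfrak M_{h+1}$ consists of all $\exp f$ with $f$ purely infinite and supported in $\mathfrak M_h$. In general,
$$\exp f=\exp(f^\uparrow)\exp(f^\circ)\sum_{j\ge0}(f^\downarrow)^j/j!.$$

For a subfield $R\subseteq\mathbb R$, define $\mathbb G_R$ and $\mathfrak M_R$ by taking all coefficients and exponents from $R$ at every stage. Each element of $\mathbb G$ lies in $\mathbb G_R$ for some countable $R$.

**Fact B.4 (van den Dries, Macintyre and Marker, 1994, 1997; van der Hoeven, 2006, Chapters 2–4).** The exponential field $\mathbb G$ is an elementary extension of $\mathbb R_{\exp}$. If $R$ is real closed and closed under $\exp$, then so is $\mathbb G_R$.

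For the first assertion, $\mathbb G$ is a subfield of the logarithmic-exponential series closed under $\exp$, $\ln$ and restricted analytic functions. The theory of the reals with these functions has quantifier elimination and a universal axiomatization.

**Termwise Derivations.** For a derivation $\delta$ of $\mathbb R$ and a homomorphism $\chi:\mathfrak M\to(\mathbb G,+)$, define
$$\mathcal D_{\delta,\chi}f=\sum_{\mathfrak m}\big(\delta f_{\mathfrak m}+f_{\mathfrak m}\chi(\mathfrak m)\big)\mathfrak m.$$
To see that this sum is defined, choose a basis $\mathfrak b_i$ of a finitely generated group containing the support. Write $\mathfrak m=\prod_i\mathfrak b_i^{k_i(\mathfrak m)}$. The sum equals
$$\sum_{\mathfrak m}(\delta f_{\mathfrak m})\mathfrak m+\sum_i\chi(\mathfrak b_i)\sum_{\mathfrak m}k_i(\mathfrak m)f_{\mathfrak m}\mathfrak m.$$
This is a finite combination of derivations that act on each coefficient separately. Hence $\mathcal D=\mathcal D_{\delta,\chi}$ is a derivation, and
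$$\mathcal D\exp\eta=\exp(\eta)\,\mathcal D\eta\qquad\text{for infinitesimal }\eta.\tag{B.1}$$

**Lemma B.1 (Lifting Derivations).** Every derivation $\delta$ of $\mathbb R$ extends to a derivation $\hat\delta$ of $\mathbb G$ that maps infinitesimals to infinitesimals and satisfies
$$\hat\delta\exp f=\exp(f)\big(\hat\delta f+\lambda_\delta(f^\circ)\big),\qquad\lambda_\delta(a):=\frac{\delta\exp a}{\exp a}-\delta a.\tag{B.2}$$
If $\delta$ vanishes on a subfield $C$, then $\hat\delta$ vanishes on $\mathbb G_C$.

*Proof.* We take $\hat\delta=\mathcal D_{\delta,\chi}$ and define $\chi$ in stages. On $\mathfrak M_0$, set $\chi(\prod\ell_j^{a_j})=\sum\delta(a_j)\ell_{j+1}$. On $\mathfrak M_{h+1}$, set $\chi(\exp f)=\hat\delta f$. The stages agree because $\chi(\ell_j)=0$. Equation (B.2) follows from (B.1) and the formula for $\exp$. The last assertion follows by induction on $h$.

We claim that $|\chi(\mathfrak m)|\le(\ln\mathfrak m)^2$. On $\mathfrak M_0$, we have $\chi(\mathfrak m)=O(|\ln\mathfrak m|)$, and $\ln\mathfrak m$ is zero or infinite. Now let $f\ne0$ be purely infinite with largest monomial $\mathfrak n$. By induction, $\hat\delta f=O(\mathfrak n\ln^2\mathfrak n)$, so $|\hat\delta f|\le f^2$. This proves the claim. Thus $\mathfrak m\chi(\mathfrak m)$ is infinitesimal whenever $\mathfrak m<1$, and $\hat\delta$ preserves infinitesimals. ∎

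**Lemma B.2 (Generic Inputs).** Let $C_0\subset\mathbb R$ be countable, and let $\Omega\subseteq\mathbb R^{d\times n}$ be open and nonempty. There are $X\in\Omega$ and real closed fields $C\subset R\subset\mathbb R$, both closed under $\exp$, with $C_0\subseteq C$ and the following properties.

1. The entries of $X$ lie in $R$ and are algebraically independent over $C$.
2. If elements of $R$ are $\mathbb Q$-linearly independent modulo $C$, their exponentials are algebraically independent over $C$.
3. Let $\lambda:R\to\mathbb Q$ be $\mathbb Q$-linear and zero on $C$. Then some derivation $\delta$ of $\mathbb R$ vanishes on $C(X)$ and has $\lambda_\delta=\lambda$ on $R$.

*Proof.* Only countably many sets are definable in $\mathbb R_{\exp}$ over $C_0$. By Baire's theorem, some $X\in\Omega$ avoids all the nowhere dense ones. The values $f(X)$ of functions definable over $C_0$ form a countable real closed field $R'$ that is closed under $\exp$.

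By Fact B.2, each such $f$ is $C^1$ near $X$. If $f(X)=0$, then $f$ vanishes near $X$. Partial differentiation therefore defines derivations $\partial_\mu$ on $R'$, and $\partial_\mu\exp a=\exp(a)\partial_\mu a$. Their common kernel $C$ contains $C_0$, is real closed, and is closed under $\exp$. Let $R\subseteq R'$ be the smallest real closed field that contains $C(X)$ and is closed under $\exp$.

Enumerate $R$, starting with the entries of $X$. Given $a_1,\dots,a_j$, let $R_j$ be the real closure of $C(X,\exp a_1,\dots,\exp a_j)$. Let $a_{j+1}$ be the first element of $R_j$ outside $C+\sum_{i\le j}\mathbb Qa_i$. Every element of $\bigcup_jR_j$ is eventually spanned. This union is therefore closed under $\exp$ and equals $R$. Hence the $a_j$ form a basis of $R/C$ that begins with the entries of $X$.

For $j\ge dn$, Fact B.1 gives $\operatorname{trdeg}_CR_j\ge j+dn$. So the entries of $X$ and all the $\exp a_j$ are jointly algebraically independent over $C$. This proves part 1. Part 2 follows because the exponentials in question are, up to constants, monomials in the $\exp a_j$ with independent rational exponent vectors.

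For part 3, set $\delta=0$ on $R_0$. Extend it to each $R_j$ in turn by $\delta\exp a_j=\exp(a_j)(\delta a_j+\lambda(a_j))$, and then extend it to $\mathbb R$. The additive maps $\lambda_\delta$ and $\lambda$ agree on $C$ and on every $a_j$, hence on $R$. ∎

Fix such a field $C$. Consider all $\mathcal D_{\delta,\chi}$ for which $\delta$ vanishes on $C$ and $\chi$ is real-valued and vanishes on $\mathfrak M_C$. For $f\in\mathbb G$, let $\mathrm df$ be the function $\mathcal D\mapsto\mathcal Df$ on this family. For a finite set $G\subset\mathbb G$, define
$$\operatorname{cl}(G)=\big\{f\in\mathbb G:\mathrm df\in\operatorname{span}_{\mathbb G}\{\mathrm dg:g\in G\}\big\}.$$
This is a field containing $\mathbb G_C$ and $G$. It contains the rational powers of its positive elements. By (B.1), it also contains the exponentials of its infinitesimal elements.

**Lemma B.3 (Few Independent Leading Terms).** The leading terms of $\operatorname{cl}(G)$ generate a field of transcendence degree at most $|G|$ over $C(\mathfrak M_C)$.

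*Proof.* Take nonzero $f_1,\dots,f_s\in\operatorname{cl}(G)$ with $s>|G|$, and write $\operatorname{lt}(f_j)=c_j\mathfrak m_j$. There is a relation $\sum_j\alpha_j\,\mathrm df_j/f_j=0$ with $\max_j|\alpha_j|=1$. Taking constant terms gives
$$\sum_j\alpha_j^\circ\big(\delta c_j/c_j+\chi(\mathfrak m_j)\big)=0$$
for all admissible $\delta,\chi$, with $\alpha^\circ\neq0$.

First set $\delta=0$. Since $\mathfrak M/\mathfrak M_C$ is a $\mathbb Q$-vector space, $\alpha^\circ$ lies in the real span of the lattice $\{k\in\mathbb Z^s:\prod_j\mathfrak m_j^{k_j}\in\mathfrak M_C\}$. Write $\alpha^\circ=\sum_l\beta_lk^{(l)}$ in a basis of this lattice, and put $h_l=\prod_jc_j^{k_j^{(l)}}$.

Next set $\chi=0$. Then $\sum_l\beta_l\,\delta h_l/h_l=0$ for all admissible $\delta$, so the $h_l$ are algebraically dependent over $C$. Up to factors in $\mathfrak M_C$, they are monomials in the $\operatorname{lt}(f_j)$ with independent exponent vectors. Hence the $\operatorname{lt}(f_j)$ are algebraically dependent over $C(\mathfrak M_C)$. ∎

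### B.1 Proof of Theorem 3.1

**The Block.** Token $t$ stores a number $c_t$ in the data row. It has an integer label $g_t$, a requested label $a_t$, and pointers $p_{t,1},\dots,p_{t,2r+1}\in[m]$. For a scale $\beta>0$, its static coordinates are
$$c_t,\quad t,\quad t^2,\quad g_t,\quad g_t^2,\quad\beta,\quad\beta t,\quad\beta a_t,\quad\beta p_{t,1},\ \dots,\ \beta p_{t,2r+1}.$$
Its dynamic coordinates are a result $y_t$ and registers $(q_t,k_t,v_t)\in\mathbb R^{2r+1}$, all initially zero. The width is $4r+11$.

The score $2(\beta p)t-\beta t^2$ equals $\beta p^2-\beta(t-p)^2$. As $\beta\to\infty$, it selects token $p$.

In the first layer, head $j$ lets token $s$ follow $p_{s,j}$ and add the result found there to register $j$. One more head selects $s$ itself and subtracts the old registers.

In the second layer, one head adds the attention average of the $v_t$ to $y_s$, using the scores $\langle q_s,k_t\rangle+2(\beta a_s)g_t-\beta g_t^2$. Another head selects $s$ and adds $c_s-y_s$.

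Assume that every requested label occurs. In the limit $\beta\to\infty$, an iteration loads all registers and then sets
$$y_s\leftarrow c_s+\frac{\sum_{t:g_t=a_s}\exp(\langle q_s,k_t\rangle)\,v_t}{\sum_{t:g_t=a_s}\exp(\langle q_s,k_t\rangle)}.\tag{B.3}$$
The convergence is uniform for bounded data and dynamic coordinates, and the limit is continuous. The same therefore holds for any fixed number of iterations.

**Circuits.** Consider an acyclic circuit whose gates are constants, inputs and *lookups*. A lookup applies softmax attention to a query and a table of key–value entries, all given by earlier gates. Several lookups may share a table.

Assign one token to each gate and each table entry. Token $1$ is the constant $0$, and all unused pointers point to it. The entries of table $g\ge1$ have label $g$ and point to their keys and values. Gates have label $0$. A lookup points to its query and requests its table. All other tokens request label $0$, which returns $0$. Constants and inputs are stored in $c_t$, which is zero elsewhere. By (B.3), a circuit of depth $h$ is evaluated after $h+1$ iterations.

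**Arithmetic.** A zero query averages the values of a table. A scalar query $y$, with keys $(x,0)$ and values $(\mu,-\mu)$, returns $\mu\tanh(xy/2)$. Let $\eta\to0$.

- With $y=\eta$ and $\mu=2c/\eta$, the result tends to $cx$.
- With $y=\eta x'$, computed by the previous rule, and $\mu=2/\eta$, it tends to $xx'$.

These limits are uniform on compact sets and change only constants. Thus products and affine forms can be emulated at constant depth, with $O(1)$ tokens per term. Emulations compose by uniform continuity.

**Heads.** If a head has rank at most $r$, factor $A$ through $\min\{r,d\}$ dimensions. Its queries, keys and values take $O(d^2n)$ tokens. Each value coordinate then needs one table of $n$ entries and $n$ lookups.

For a general head, compute the values, all $Ax_j$ and all $n^2$ scores with $O(d^2n+dn^2)$ tokens. For each output entry, use query $1$ and a table whose $n$ keys are the relevant scores.

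Adding the heads and the residual term gives a constant-depth circuit for each layer. ∎

### B.2 Proof of Theorem 4.1

Let $n_0=\lfloor n/2\rfloor$ and $N=n_0^2$. Fix disjoint sets $I,J\subset[n]$ of size $n_0$. We call the $N$ pairs $e=(i,j)\in I\times J$ *edges*, and we set $w_e=x_i^\top Ax_j$. Fix a nonzero row $\nu$ of $W_V$. For $j\in J$, put
$$Z_j=\sum_{i=1}^n\exp(x_i^\top Ax_j),\qquad o_j=\frac1{Z_j}\sum_{i=1}^n\exp(x_i^\top Ax_j)\,\nu x_i.$$
Let $F$ be the sum of the host outputs that approximate the $o_j$.

Each $\nu x_i-o_j$ is analytic in $X$. It is positive when $\nu x_i$ is the unique largest value. So we may shrink the domain to an open box $\Omega$ on which none of these functions vanishes.

#### Step 1: Replace the Limit by One Evaluation

The statement "for every $\epsilon>0$, some $\theta$ has error at most $\epsilon$ on $\Omega$" is first-order in $\mathbb R_{\exp}$. By Fact B.4, it holds in $\mathbb G$. Choose an infinitesimal $\epsilon>0$ and a corresponding $\theta$ with entries in $\mathbb G$.

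Choose a countable field $C_0$ such that $\theta$ has entries in $\mathbb G_{C_0}$. Enlarge it to contain the target weights and the coefficients that define the algebraic activations. Take $X,C,R$ from Lemma B.2. From now on, every quantity is evaluated at $(X,\theta)$.

Then $F-\sum_{j\in J}o_j$ is infinitesimal. The value of a semialgebraic function is algebraic over its arguments and defining coefficients. Hence all activations $g_l$ lie in $\mathbb G_R$, by Fact B.4. For a scored pair $p=(q,k)$, write $u_p=\langle q,k\rangle$.

#### Step 2: Isolate Each Target Exponential

Let $\delta$ be any derivation from part 3 of Lemma B.2. Its lift $\hat\delta$ vanishes on $X$ and on $\mathbb G_C$. There is a strictly lower triangular matrix $Q$ over $\mathbb G$, independent of $\delta$, such that
$$\hat\delta g_l=\sum_{l'<l}Q_{ll'}\,\hat\delta g_{l'}+\xi_l(\delta).$$
For an input, both sides are zero. For an algebraic activation, differentiate its minimal polynomial over the field generated by $\mathbb G_C$ and the earlier activations. This gives the equation with $\xi_l=0$. For an exponential activation, (B.2) gives it with
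$$\xi_l(\delta)=\sum_t\lambda(u_{p_t}^\circ)\exp(b_t)\,v_t\exp(u_{p_t}),\qquad p_t=(q,k_t).$$
Solving the triangular system yields
$$\hat\delta F=\sum_l\pi_l\,\xi_l(\delta),\tag{B.4}$$
where the $\pi_l\in\mathbb G$ do not depend on $\delta$.

Let $G_0$ consist of all $g_l$, $\pi_l$, $o_j$ and $Z_j$. Since $M\ge n$, we have $|G_0|\le3M$. Put $K=\operatorname{cl}(G_0)$. We say that a set $\mathcal P$ of scored pairs *serves* an edge $e$ if
$$\exp(w_e)+\sum_{p\in\mathcal P}\gamma_p\exp(u_p)\quad\text{is infinitesimal for some }\gamma_p\in K.\tag{B.5}$$
The empty set serves no edge, because $\exp(w_e)$ is a positive real number.

**Lemma B.4 (Linearization).** The set of all scored pairs serves every edge.

*Proof.* Fix $e=(i,j)$. Among the scores with query in $J$, only $w_e$ contains monomials that pair $x_i$ with $x_j$. By part 1 of Lemma B.2, some $\mathbb Q$-linear $\lambda:R\to\mathbb Q$ equals $1$ on $w_e$ and vanishes on $C$ and on the other such scores. The corresponding $\delta$ satisfies
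$$\delta\sum_{j'\in J}o_{j'}=\frac{\nu x_i-o_j}{Z_j}\exp(w_e).$$
By Lemma B.1, this differs from (B.4) by an infinitesimal. The coefficient of each $\exp(u_p)$ in (B.4) lies in $K$. Dividing by the nonzero real number $(\nu x_i-o_j)/Z_j\in K$ gives (B.5). ∎

#### Step 3: Control Cancellation

Let $U\subset K\cap\mathbb G_R$ be the $\mathbb Q$-span of all $u_p$ and $w_e$. Let $U_0$ consist of the elements of $U$ that differ from an element of $\mathbb G_C$ by an infinitesimal. A real number in $U_0$ lies in $C$. Hence the $w_e$ are linearly independent modulo $U_0$.

Below, $S$ always denotes a $\mathbb Q$-subspace with $U_0\subseteq S\subseteq U$. Write $\sigma(S)=\dim S/U_0$. Choose $s_1,\dots,s_{\sigma(S)}$ spanning $S$ modulo $U_0$, and put
$$K_S=\operatorname{cl}\big(G_0\cup\{\exp s_1,\dots,\exp s_{\sigma(S)}\}\big).$$
An element of $U_0$ has the form $b+\eta$, with $b\in\mathbb G_C$ and $\eta\in K$ infinitesimal. Its exponential lies in $K$. Therefore $\exp s\in K_S$ for all $s\in S$.

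**Lemma B.5 (No Cancellation across Classes).** For every $S$, there is $S'\supseteq S$ with $\sigma(S')\le\sigma(S)+3M$ and the following property. Let $u_1,\dots,u_s\in U$ be pairwise incongruent modulo $S'$, and let $\gamma_1,\dots,\gamma_s\in K_S$. If $\sum_j\gamma_j\exp u_j$ is infinitesimal, then so is each summand.

*Proof.* The map $\tau(u)=\operatorname{lt}(\exp u)=\exp(u^\circ)\exp(u^\uparrow)$ turns sums into products. We first show that $\tau(U)$ has transcendence degree at least $\dim U/U_0$ over $C(\mathfrak M_C)$.

Choose a basis of $U/U_0$ in two groups. In the first group, $u^\uparrow\in\mathbb G_C$. In the second, the $u^\uparrow$ are linearly independent modulo $\mathbb G_C$.

- In the first group, the constant terms are independent modulo $C$. Their exponentials are algebraically independent over $C$ by Lemma B.2. They remain so over $C(\mathfrak M_C)$, because monomials are linearly independent over $\mathbb R$. The corresponding $\tau(u)$ are thus independent over $C(\mathfrak M_C)$, and they lie in $\mathbb R(\mathfrak M_C)$.
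- In the second group, the monomials $\exp(u^\uparrow)$ are multiplicatively independent modulo $\mathfrak M_C$. The corresponding $\tau(u)$ are therefore algebraically independent over $\mathbb R(\mathfrak M_C)$.

This proves the claim.

Let $\Lambda$ be the field generated by the leading terms of $K_S$. It contains $\tau(S)$. By Lemma B.3 and the claim,
$$\operatorname{trdeg}_\Lambda\Lambda(\tau(U))\ge\dim U/U_0-3M-\sigma(S)=\dim U/S-3M.$$
Choose a transcendence basis from $\tau(U)$. Give its members rationally independent real values in a monomial valuation that is trivial on $\Lambda$. Extend this valuation to the algebraic extension $\Lambda(\tau(U))$.

The map $u\mapsto\operatorname{val}\tau(u)$ is $\mathbb Q$-linear, vanishes on $S$, and has rank at least $\dim U/S-3M$. Let $S'$ be its kernel. Then $\sigma(S')\le\sigma(S)+3M$.

If the $u_j$ are incongruent modulo $S'$, the $\tau(u_j)$ have distinct values. They are therefore linearly independent over $\Lambda$. So the leading terms $\operatorname{lt}(\gamma_j)\tau(u_j)$ of the largest summands cannot cancel. ∎

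#### Step 4: Match Scores

**Lemma B.6 (Score Matching).** Suppose $\mathcal P$ serves every edge of a nonempty set $\mathcal E$. Let $W=|\mathcal P|+|\mathcal E|$ and $\Delta>0$. Then there is $S$ with
$$\sigma(S)\le\frac{3MW\log W}{\Delta}$$
and the following property. After at most $\Delta+2\sigma(S)$ edges are removed from $\mathcal E$, the sets
$$\mathcal P_e=\{p\in\mathcal P:u_p-w_e\in S\}$$
are pairwise disjoint, and each $\mathcal P_e$ serves $e$.

*Proof.* Call the members of $\mathcal P$ and $\mathcal E$ *items*, with scores $u_p$ and $w_e$. Congruence of scores modulo $S$ partitions the items into $S$-classes.

Start with $S=U_0$, and take $S'$ from Lemma B.5. Inside each $S'$-class, keep one largest $S$-class. Call all remaining items *minor*. If at least $\Delta$ items are minor, replace $S$ by $S'$ and repeat.

In each replacement, the class of every minor item at least doubles. An item is therefore minor in at most $\log W$ replacements. There are at most $W\log W/\Delta$ replacements, which bounds $\sigma(S)$. At the end, fewer than $\Delta$ items are minor.

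For each $e\in\mathcal E$, let $\gamma^e\in K^{\mathcal P\sqcup\mathcal E}$ be the coefficient vector of (B.5). Its entry is $1$ at $e$ and $0$ at the other edges. Call $e$ *good* if there is $\alpha\in K^{\mathcal E}$ such that

- $\alpha_e=1$ and $|\alpha_{e'}|\le1$ for all $e'$, and
- $\gamma:=\sum_{e'}\alpha_{e'}\gamma^{e'}$ vanishes on all minor items.

Suppose the edges that are not good outnumber the minor items. Then a nonzero $\alpha$ supported on those edges satisfies the second condition. Dividing by an entry of largest absolute value makes one of them good, a contradiction. So fewer than $\Delta$ edges fail to be good.

The $w_e$ are independent modulo $U_0$. Hence at most $2\sigma(S)$ edges share their $S$-class with another edge. Remove these edges and the edges that are not good. The remaining sets $\mathcal P_e$ are disjoint.

Let $e$ be a remaining edge, with its vector $\gamma$. The combination of exponentials with coefficients $\gamma$ is infinitesimal, since $\alpha$ is bounded. Group its terms by $S$-class. Only kept classes contribute, and each contributes a $K_S$-multiple of one exponential. Their scores are incongruent modulo $S'$. By Lemma B.5, each class sum is infinitesimal. The class of $e$ gives
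$$\exp(w_e)+\sum_{p\in\mathcal P_e}\gamma_p\exp(u_p),\qquad\gamma_p\in K.$$
Thus $\mathcal P_e$ serves $e$. ∎

#### Step 5: Compare Ranks

This is the only step that compares the head dimension with the rank. Write $h=r+1$.

**Lemma B.7 (Matching Needs a Large Subspace).** Let $\mathcal E$ consist of $\alpha N$ edges, where $\alpha n_0\ge16h$. Suppose each $e\in\mathcal E$ has at least $\kappa\ge1$ scored pairs $p$ with $u_p-w_e\in S$. Then
$$M+\sigma(S)\ \ge\ \frac{\alpha n_0}{64h^2}\min\Big\{n_0,\ \frac{\alpha N\sqrt\kappa}{2M}\Big\}.$$

*Proof.* Say that a vector *touches* $e$ if it is the query or the key of such a pair. At least $\sqrt\kappa$ vectors touch each edge of $\mathcal E$. Let $B\le n_0$ be the ceiling of the minimum above, and let $t=\lfloor\alpha n_0/(16h)\rfloor$.

**Selecting Edges.** In each of $t$ rounds, we select a vector and $B$ new edges that it touches. Call a line of $I\times J$ *full* if it contains more than $B/(2h)$ selected edges. We never select an edge on a full line.

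At any time, at most $4ht$ lines are full. They contain at most $4htn_0\le\alpha N/4$ edges. At most $tB\le\alpha N/4$ edges have been selected. So at least $\alpha N/2$ edges of $\mathcal E$ are available. There are at most $M$ vectors, and one of them touches at least $\alpha N\sqrt\kappa/(2M)$ available edges. Hence every round can be completed.

We obtain at most $t$ vectors and $tB$ edges. Every line contains at most $(1+\frac1{2h})B$ selected edges.

**Restricting Hessians.** By Lemma B.2, there are derivations $\partial_1,\dots,\partial_{dn}$ of $\mathbb R$ that vanish on $C$ and are dual to the entries of $X$. For $f\in\mathbb G$, put
$$\nabla f=(\hat\partial_\mu f)_\mu,\qquad\mathrm H(f)=(\hat\partial_\mu\hat\partial_{\mu'}f)_{\mu,\mu'}.$$
Then $\mathrm H(w_e)$ is the usual real Hessian. By Lemma B.1, $\mathrm H(u)$ has infinitesimal entries for $u\in U_0$. For $p=(q,k)$,
$$\mathrm H(u_p)=\sum_{a=1}^r\Big(k_a\mathrm H(q_a)+q_a\mathrm H(k_a)+\nabla q_a\nabla k_a^\top+\nabla k_a\nabla q_a^\top\Big).\tag{B.6}$$
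Let $\mathcal H$ be the $\mathbb G$-span of all $\mathrm H(g_l)$ and $\mathrm H(s_i)$. Its dimension is at most $M+\sigma(S)$.

The selected vectors have at most $rt$ coordinates in total. Let the columns of $P$ be an orthonormal basis of the subspace of $\mathbb G^{dn}$ orthogonal to the gradients of these coordinates. Such a basis exists because $\mathbb G$ is real closed. The entries of $P$ are bounded, and the real matrix $P^\circ$ has at least $dn-rt$ orthonormal columns.

Let $e$ be a selected edge. Take a congruent pair $p$ that contains a selected vector. The outer products in (B.6) vanish between $P^\top$ and $P$. Hence $P^\top\mathrm H(w_e)P$ differs from an element of $P^\top\mathcal HP$ by an infinitesimal matrix. Taking constant terms preserves the vanishing of minors. So the real matrices
$$(P^\circ)^\top\mathrm H(w_e)P^\circ,\qquad e\text{ selected},$$
span a space of dimension at most $M+\sigma(S)$.

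**Counting Dimensions.** Let $\mathcal C$ be the space of real $I\times J$ matrices $\Gamma$ that are supported on the selected edges and satisfy
$$(P^\circ)^\top\Big(\sum_e\Gamma_e\mathrm H(w_e)\Big)P^\circ=0.$$
Then $\dim\mathcal C\ge tB-M-\sigma(S)$.

For $\Gamma\in\mathcal C$, the matrix in parentheses has rank at most $2rt$. Its only nonzero blocks are $\Gamma\otimes A$ and its transpose, so its rank is $2\operatorname{rank}\Gamma\cdot\operatorname{rank}A$. Since $\operatorname{rank}A\ge h$, we get $\operatorname{rank}\Gamma\le(1-\frac1h)t$.

The space $\mathcal C$ has $\dim\mathcal C$ distinct first nonzero positions, and all of them are selected edges. By Fact B.3,
$$\dim\mathcal C\le\Big(1-\frac1h\Big)t\cdot\Big(1+\frac1{2h}\Big)B\le\Big(1-\frac1{2h}\Big)tB.$$
Therefore $M+\sigma(S)\ge tB/(2h)$. The lemma follows from $t\ge\alpha n_0/(32h)$. ∎

#### Step 6: Count

Suppose that $M^2\sqrt T<cn^4/(r^2\log^3n)$, where $c$ is a sufficiently small absolute constant. Lemma B.4 gives $T\ge1$. Also $\sqrt T\le M$ and $M\ge dn\ge hn$. Consequently,
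$$MT<\frac{cn^4}{\log^3n},\qquad M\log n<\sqrt c\,n^2,\qquad h\log n<\sqrt c\,n.\tag{B.7}$$
In particular, $T\le n^4$. Every use of Lemma B.6 therefore has $\log W\le5\log n$.

Let $\kappa_e\ge1$ be the smallest size of a set that serves $e$.

**First Matching.** Apply Lemma B.6 to all pairs and all edges, with $\Delta=N/4$. By (B.7),
$$\sigma(S)\le60M(T/N+1)\log n\le N/8.$$
So at least $N/2$ edges are served by disjoint sets. At least $N/4$ of them have $\kappa_e\le4T/N$. Split these edges into at most $5\log n$ dyadic ranges. We obtain $1\le\kappa\le4T/N$ and a set $\mathcal E_1$ with
$$|\mathcal E_1|\ge\frac N{20\log n},\qquad\kappa\le\kappa_e<2\kappa\quad\text{for all }e\in\mathcal E_1.$$

**Second Matching.** Let $\mathcal P$ be the union of one smallest serving set for each $e\in\mathcal E_1$. Apply Lemma B.6 with $\Delta=|\mathcal E_1|/4$. Now $W\le3\kappa|\mathcal E_1|$. By (B.7), the new subspace satisfies
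$$\sigma(S)\le180M\kappa\log n\le|\mathcal E_1|/8.$$
At least half of the edges in $\mathcal E_1$ are served by their sets $\mathcal P_e$. For these edges, minimality gives $|\mathcal P_e|\ge\kappa$.

**Conclusion.** Lemma B.7 applies to these edges with $\alpha\ge1/(40\log n)$. Its condition $\alpha n_0\ge16h$ follows from (B.7). Hence
$$M\kappa\log n=\Omega\left(\frac n{r^2\log n}\min\Big\{n,\ \frac{n^2\sqrt\kappa}{M\log n}\Big\}\right).$$
We use $\kappa\le4T/N$ in both cases.

- If the first term is the minimum, then $M^2\sqrt T\ge MT=\Omega(n^4/(r^2\log^2n))$.
- Otherwise, $M^2\sqrt\kappa=\Omega(n^3/(r^2\log^3n))$, and so $M^2\sqrt T=\Omega(n^4/(r^2\log^3n))$.

The implied constants do not depend on $c$. Both cases contradict the assumption when $c$ is small. The bound on $M$ follows from $T\le M^2$. ∎

### B.3 Proofs of Corollaries 4.1.1 and 4.1.2

By Remark 2.1, the Transformer is a host with $M=O(mLD)$ and $T=O(m^2LD)$. Theorem 4.1 gives Corollary 4.1.1.

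A fixed block has some head dimension $r$, and $L$ iterations on $m$ tokens have size $O(mL)$. Any head of rank $r+1$ with $W_V\ne0$ then proves the first claim of Corollary 4.1.2.

In $\mathcal U_r$, the address coordinates never change and do not depend on $X$. Their contributions to the scores can be absorbed into the parameters $b_t$. So the iterates of $\mathcal U_r$ are hosts of head dimension $r$. Theorems 3.1 and 4.1 give the second claim. ∎
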